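# Functional local linear relative regression with an unknown design: a characterization of the Radon–Nikodým property and of super-reflexivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate a Lipschitz relative regression operator from left-truncated data, with a covariate in a separable Banach space $\mathcal F$. The small ball probabilities of the design are assumed homogeneous and doubling, the response is bounded away from zero, and the truncation satisfies the usual support conditions. For some designs, an estimator that knows the design has error $o_{\mathbb P}(h_n)$ for every regression operator, where $h_n$ is the classical kernel rate. We prove that a single estimator achieves this for all such designs if and only if $\mathcal F$ has the Radon–Nikodým property. For designs dominated by a mixture of bi-Lipschitz curves, the number of dyadic ranges of sample sizes in which a prescribed gain is missed can be bounded uniformly if and only if $\mathcal F$ is super-reflexive. One data-driven local linear estimator attains both positive results. The negative results, which cover $L^1[0,1]$ and $C[0,1]$, persist with any prescribed number of unlabelled covariates.

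**Keywords:** Truncated data; Local linear estimation; Functional regression; Relative error; Superefficiency; Radon–Nikodým property; Super-reflexivity.

**Mathematics Subject Classification:** 62G08, 62G20, 62R10; secondary 46B22, 46B07.

## 1 Introduction

This paper concerns the prediction, under relative error, of a left-truncated response $Y>0$ from a covariate $X$ valued in a separable Banach space $\mathcal F$. The law $\mu$ of $X$ is called the design. The functional local linear method approximates the regression operator by

$$R(x')\approx a+b\,\beta(x,x'),\tag{1.1}$$

where $\beta$ is a real locating function.

Altendji [2] combines this device of Barrientos-Marin et al. [5] with the truncated relative regression of Altendji et al. [3]. The function $\beta$ is supposed known. For Lipschitz operators, the stated bias is $O(h)$, as for a local constant fit. Two questions remain: can the slope improve the rate, and can a useful $\beta$ be learnt when the design is unknown?

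We show that the second question is decided by the norm of $\mathcal F$. Under assumptions (H1)–(H3) below, call a design *improvable* if some estimator, which may depend on that design, beats the kernel rate for every Lipschitz operator.

- One estimator succeeds for all improvable designs if and only if $\mathcal F$ has the Radon–Nikodým property (Theorem 3.1).
- For designs dominated by a mixture of curves, the gain can be made uniform, apart from boundedly many dyadic ranges of sample sizes, if and only if $\mathcal F$ is super-reflexive (Theorem 4.1).

Convergence is in probability, and the gain is a vanishing factor rather than a new exponent. Assumption (H1) covers fractal-type designs but not infinite-dimensional Gaussian ones. No claim is made about computing time.

For the minimax optimality of the kernel rate we refer to Stone [22] and, for doubling designs, to Kpotufe [15], whose estimator needs no knowledge of the design. Brown et al. [11] showed that in nonparametric problems every parameter can be a point of superefficiency. Antos et al. [4] showed, for Euclidean regression, that the gain cannot have a prescribed speed. The value of knowing the design is studied in semi-supervised learning [9, 13].

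On the geometric side, Ostrovskii [18] characterized the Radon–Nikodým property by families of geodesics. Pisier [19] characterized super-reflexivity by martingale inequalities, and Sridharan and Tewari [21] related such inequalities to online convex optimization. Our auxiliary Lemma 3.2 uses known tools: decompositions of measures into curves [6] and locally flat Lipschitz functions [7, 1]. See [17, 8] for recent links between these decompositions and affine approximation. We know of no earlier characterization of either Banach space property by a regression problem. The main new ingredient is a design whose curves twist in a way that the sample does not reveal (Lemma 3.6).

Section 2 defines the model and the estimator. Section 3 treats a fixed law, and Section 4 gives the uniform version. The proofs are in the appendix.

## 2 The model and its estimator

**The relative regression.** Put $g_k(x)=\mathbb E[Y^{-k}\mid X=x]$. The risk $\mathbb E[((Y-f(X))/Y)^2]$ is minimized by $R=g_1/g_2$, and the excess risk of $f$ is $\int g_2(f-R)^2d\mu$. Under (H3) below, this is comparable to $\|f-R\|_\mu^2=\int(f-R)^2d\mu$.

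**Notations.** The truncating variable $T$ is independent of $(X,Y)$ and has distribution function $G$. We write $P$ for the law of $(X,Y,T)$. We observe $n$ independent triples from $P^*=P(\cdot\mid T\le Y)$, and split them into blocks $I_0,I_1,I_2$ of size $\lfloor n/3\rfloor$. Balls $B(x,h)$ are closed, and $S$ is the support of $\mu$. An estimator is a sequence of Borel functions of the sample and of $x$, possibly randomized.

**The estimation of $G$.** We use the estimator of Lynden-Bell [16] and the associated weight:

$$G_n(y)=\prod_{i\in I_0:\,T_i>y}\Big(1-\frac1{\#\{j\in I_0:T_j\le T_i\le Y_j\}}\Big),\qquad w(y)=\frac{y^{-2}}{\max(G_n(y),1/n)}.$$

**The local linear technique.** We fit (1.1) on thin tubes around segments joining observed covariates. The tubes resemble the beamlets of [12]. Ties are broken by a fixed Borel rule.

Take $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge1/n$, and integers $2\le M\le n$ and $1\le d\le n$. Let $Z$ be a maximal subset of $\{X_i:i\in I_0\}$ with mutual distances greater than $r$. Let $(V_z)_{z\in Z}$ be its Voronoi cells.

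Two points $z,z'\in Z$ with $\|z-z'\|\le Mr$ define a *tube*: the union of the cells $V_y$ whose centre $y$ is within $6r$ of the segment $[z,z']$. Its locating function is

$$\beta(x)=\min\{u\in[0,1]:\|y-(1-u)z-uz'\|\le6r\},\qquad x\in V_y.$$

A set of at most $|Z|/\sqrt M$ tubes defines a linear *model* as follows. Each covered cell is assigned to the first of these tubes containing it, in a fixed order. On the cells assigned to a tube, the function is $a+b\beta$, with one pair $(a,b)$ per tube. Each uncovered cell has its own constant. Let $\hat f_{r,M,d}$ minimize

$$\sum_{i\in I_1}w(Y_i)\,(Y_i-f(X_i))^2\tag{2.1}$$

over all models with at most $d$ parameters, if there are any. Clip each $\hat f_{r,M,d}$ to $[0,\log n]$. The estimator $\hat R_n$ is the clipped fit that minimizes the same criterion on $I_2$. It depends on no unknown constant.

## 3 Main results of pointwise convergence

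In this section "pointwise" means for each fixed law $P$.

### 3.1 Asymptotic properties

We use the following assumptions, with a constant $D\ge2$.

**(H1)** $\operatorname{diam}S\le D$, and $\mu(B(x,2h))\le D\,\mu(B(x',h))$ for all $x,x'\in S$ and $h>0$.

**(H2)** $R$ is $D$-Lipschitz on $S$.

**(H3)** $g_2\ge1/D$ and $G$ is continuous. There are $y_0\ge1/D$ and $y_1$ such that

$$Y\ge y_0\ \text{a.s.},\qquad G(y_0)\ge1/D,\qquad G(y_1)=1,\qquad P(Y\ge y_1)\ge1/D.$$

Assumption (H1) joins a doubling condition to the homogeneity of small ball probabilities used in (U1) of [2]. It makes $S$ compact. Assumption (H3) contains the customary support conditions of the truncation model. The kernel rate is

$$h_n=\inf\{h>0:nh^2\phi(h)\ge1\},\qquad\text{where }\phi(h)=\inf_{x\in S}\mu(B(x,h)).$$

Let $\mu$ satisfy (H1) for some $D$. Denote by $\mathcal P(\mu)$ the set of laws with design $\mu$ that satisfy (H2) and (H3) for some $D$. A sample size $n$ is *$\varepsilon$-hard* for an estimator $\tilde R$ and a law $P$ if

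$$\mathbb P\big(\|\tilde R_n-R\|_\mu^2>\varepsilon h_n^2\big)>\varepsilon.$$

We say that $\tilde R$ *improves at $\mu$* if $\|\tilde R_n-R\|_\mu=o_{\mathbb P}(h_n)$ for every $P\in\mathcal P(\mu)$. Equivalently, for each $P$ and $\varepsilon$, only finitely many $n$ are $\varepsilon$-hard. The design is *improvable* if some estimator improves at it.

Given integers $m_n\ge0$, an *$(m_n)$-estimator* may also use $m_n$ independent unlabelled draws from $\mu$.

The space $\mathcal F$ has the Radon–Nikodým property (RNP) if every Lipschitz map $[0,1]\to\mathcal F$ is differentiable almost everywhere.

### 3.2 The result

**Theorem 3.1.** *For a separable Banach space $\mathcal F$, and within the model (H1)–(H3), the following are equivalent.*

1. *$\mathcal F$ has the RNP.*
2. *The estimator $\hat R$ improves at every improvable design on $\mathcal F$.*
3. *For some sequence $(m_n)$, some $(m_n)$-estimator improves at every improvable design on $\mathcal F$.*

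The proof compares $\mu$ with a mixture of curves. Say that $\mu$ is *$(\eta,D')$-dominated* by a random curve $\gamma:[0,1]\to\mathcal F$ if

$$|t-t'|/D'\le\|\gamma(t)-\gamma(t')\|\le D'|t-t'|\qquad\text{for all }t,t',$$

and there is a Borel set $W$ with $\mu(W)\ge1-\eta$ such that

$$\mu(U\cap W)\le D'\,\mathbb E\operatorname{Leb}\{t:\gamma(t)\in U\}\quad\text{for all Borel }U.\tag{3.1}$$

Extend $R$ to a $D$-Lipschitz function on $\mathcal F$. Put $\Psi=(\gamma,R\circ\gamma)$, with the maximum norm on $\mathcal F\times\mathbb R$. Let $\Psi_i(t)$ be the difference quotient of $\Psi$ over the dyadic interval of length $2^{-i}$ containing $t$. Given $\gamma$, the sequence $(\Psi_i)$ is a martingale on $[0,1]$ bounded by $DD'$. Set

$$\Delta_i=\mathbb E\int_0^1\|\Psi_{i+1}(t)-\Psi_i(t)\|\,dt.$$

Theorem 3.1 follows from the next statements.

**Lemma 3.2.** *If $\mu$ is improvable, then for every $\eta>0$ it is $(\eta,D')$-dominated for some $D'$.*

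**Lemma 3.3.** *For all $\varepsilon\in(0,1)$ and $D$ there is $\eta>0$ with the following property. For every $D'$ there are $n_0,p,\kappa>0$ such that, if (H1)–(H3) hold, $\mu$ is $(\eta,D')$-dominated and $n\ge n_0$ is $\varepsilon$-hard for $\hat R$, then*

$$\Delta_i>\kappa\quad\text{for some } i \text{ with }|i-\log_2(1/h_n)|\le p.$$

**Corollary 3.4.** *Let $\mathcal F$ have the RNP and let $\mu$ satisfy (H1). If for every $\eta>0$ the design is $(\eta,D')$-dominated for some $D'$, then $\hat R$ improves at $\mu$.*

For the converse, call a real-linear map $A:\mathbb C\to\mathcal F$ a *$\delta$-frame* if $\delta|z|\le\|Az\|\le|z|$ for all $z$. Call $v$ a *$\delta$-centre* of a set $\Omega$ if $\{v+Az:|z|\le1\}\subset\Omega$ for some $\delta$-frame $A$.

**Lemma 3.5.** *In a Banach space without the RNP, there are $\delta\in(0,1/2]$ and an open convex set $\Omega$, with $0\in\Omega\subset B(0,1)$, which is the convex hull of its $\delta$-centres.*

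**Lemma 3.6.** *Suppose that $\mathcal F$ fails the RNP. There are $D$, $\varepsilon>0$ and $k_0$, depending only on $\mathcal F$, such that for every sequence $(m_n)$ one can construct integers $n_k$, with $n_{k+1}\ge2n_k$, and a random law $P$ with these properties.*

*(a) Every realization satisfies (H1)–(H3), involves no actual truncation, and has a $(0,D)$-dominated design.*

*(b) For every realization, a $D$-bi-Lipschitz map from $S$ into $\ell^2$ carries the design to a $(0,1)$-dominated design.*

*(c) For every $(m_n)$-estimator and every $k\ge k_0$, with probability at least $\varepsilon$ the law $P$ makes $n_k$ $\varepsilon$-hard.*

## 4 Uniform convergence

By the minimax lower bound, every large $n$ is hard for some law, so the gain cannot be uniform at a given sample size. We ask instead at how many scales of the sample size one law can be hard.

### 4.1 Asymptotic properties

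**(U1)** The design is $(0,D)$-dominated.

This holds, for example, if $X=X'+tv$, where $\|v\|=1$ and $t$ is uniform on $[0,1]$ and independent of $X'$. Let $\mathcal U_D$ be the class of laws satisfying (H1)–(H3) and (U1) with constant $D$. Put

$$H_\varepsilon(\tilde R,P)=\#\{k:\text{some }n\in[2^k,2^{k+1})\text{ is }\varepsilon\text{-hard for }\tilde R\text{ and }P\}.$$

A Banach space is super-reflexive if it has an equivalent uniformly convex norm. We use two classical facts (see [19]).

- If $\mathcal F$ is super-reflexive, there are $q,C<\infty$ such that every $\mathcal F$-valued martingale $(M_i)$ satisfies
$$\sum_i\mathbb E\|M_{i+1}-M_i\|^q\le C\sup_i\mathbb E\|M_i\|^q.\tag{4.1}$$
- If $\mathcal F$ is not super-reflexive, there is a separable space without the RNP whose finite-dimensional subspaces all embed linearly in $\mathcal F$ with distortion at most 2.

### 4.2 The result

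**Theorem 4.1.** *For a separable Banach space $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ is super-reflexive.*
2. *$\sup_{P\in\mathcal U_D}H_\varepsilon(\hat R,P)<\infty$ for all $D$ and $\varepsilon>0$.*
3. *For all $D$ and $\varepsilon>0$, there are a sequence $(m_n)$ and an $(m_n)$-estimator $\tilde R$ with $\sup_{P\in\mathcal U_D}H_\varepsilon(\tilde R,P)<\infty$.*

The positive part combines Lemma 3.3 with a count of the scales at which a curve is not flat, in the spirit of Jones [14]. The negative part uses a finite version of Lemma 3.6.

**Lemma 4.2.** *In Lemma 3.6, for each $K$, one can take all the designs in a fixed finite-dimensional subspace if (c) is required only for $k_0\le k\le K$. The constants do not depend on $K$.*

The standard properties of the usual function spaces then give three different behaviours.

**Corollary 4.3.** *Within the model (H1)–(H3):*

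| Space $\mathcal F$ | One estimator improves at all improvable designs | Uniform bound of Theorem 4.1 |
|---|---|---|
| $L^p[0,1]$, $W^{k,p}[0,1]$, $1<p<\infty$ | yes | yes |
| $\ell^1$ | yes | no |
| $L^1[0,1]$, $C[0,1]$, $c_0$ | no | no |

## 5 Appendix. Proofs of the main results

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $D$. Put $s=\log_2D$. Assumption (H1) gives $\mu(B(x,\lambda h))\le D\lambda^s\phi(h)$ for $x\in S$ and $\lambda\ge1$. Hence

$$c\le nh_n^2\phi(h_n)\le C,\qquad h_n\le Cn^{-1/(s+2)},\qquad h_{n'}\le h_n/2\ \text{ for }n'\ge4Dn.\tag{5.1}$$

The lower bounds use three elementary facts.

**(L1)** Let $f:S\to[-1/8,1/8]$. Take $T$ uniform on $[0,1]$ and $Y\in\{1,2\}$, with

$$P(Y=1\mid X=x)=\frac{2-R(x)}{3R(x)-2},\qquad R=\tfrac54+f.$$

Then $R$ is the relative regression, (H3) holds with $D=4$, and nothing is truncated. Call this law $P_f$. The displayed probability lies in $[5/17,7/11]$. So changing $f(x)$ by $u$ changes the conditional law of $Y$ by at most $C|u|$ in total variation, and by at most $Cu^2$ in Kullback divergence.

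**(L2)** If two laws have Kullback divergence at most $C_0$, every test between them has average error at least $e^{-C_0}/4$ [23, Chapter 2].

**(L3)** Let $P$ be random and let $X$ be a new draw from its design. Suppose that, jointly over $P$, the sample and $X$,

$$\mathbb P(|\tilde R_n(X)-R(X)|\ge c_0h_n)\ge c_0.$$

Then $P$ makes $n$ $\varepsilon$-hard with probability at least $\varepsilon=c_0^3/4$.

Indeed, $Q=\mu\{|\tilde R_n-R|\ge c_0h_n\}\le1$ has mean at least $c_0$, so $\mathbb P(Q>c_0/2)\ge c_0/2$. Hence $\mathbb P(Q>c_0/2\mid P)>c_0/4$ with probability at least $c_0/4$. Finally, $\|\tilde R_n-R\|_\mu^2\ge c_0^2h_n^2Q$.

*Proof.* (Lemma 3.2)

Call a compact set $K$ *thin* if every 1-Lipschitz path $\gamma:[0,a]\to\mathcal F$ satisfies

$$\|\gamma(a)-\gamma(0)\|\le\operatorname{Leb}\{t:\gamma(t)\notin K\}.\tag{5.2}$$

We suppose that the conclusion of the lemma fails, and show that $\mu$ is not improvable.

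*Step 1: $\mu$ charges a thin set.* Choose nonzero functionals $\ell_i$, forming a symmetric family, with $\|x\|=\sup_i\ell_i(x)$. Choose $e_i$ with $\ell_i(e_i)=1$, and $b>\sup_S\|x\|$. The closed convex hull $C_i$ of $\{x-\ell_i(x)e_i:x\in S\}$ is compact and lies in $\ker\ell_i$.

Let $\mathcal G_{i,m}$ be the set of curves $u\mapsto ue_i+g(u)$, where $g:[-b,b]\to C_i$ is $m$-Lipschitz. These curves are uniformly bi-Lipschitz and form a compact set. The mixtures of the images of the uniform law on $[-b,b]$ under these curves form a weakly compact convex set $\mathcal K_{i,m}$ of probabilities on a compact space.

Among countable mixtures $\nu$ of members of $\bigcup\mathcal K_{i,m}$, choose one that maximizes the mass of the $\nu$-absolutely continuous part of $\mu$. It exists, because a maximizing sequence can be mixed. If $\mu\ll\nu$, then keeping finitely many components, bounding the density and rescaling time gives (3.1) for every $\eta$. So the singular part $\mu'$ is nonzero. By maximality, it is singular to every member of every $\mathcal K_{i,m}$.

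Rainwater's lemma [20, Lemma 9.4.3] states that a measure on a compact space which is singular to each member of a weakly compact convex set of probabilities is carried by a Borel set null for all of them. Apply it to each $\mathcal K_{i,m}$ and intersect. We obtain a compact $K\subset S$ with $\mu(K)>0$ in which every curve of every $\mathcal G_{i,m}$ spends zero time.

Let $\gamma$ be a 1-Lipschitz path. Suppose that $(\ell_i\circ\gamma)'>0$ on a subset of $\gamma^{-1}(K)$ of positive measure. Then there are $c'>0$ and a compact $J\subset\gamma^{-1}(K)$ of positive measure such that

$$\ell_i(\gamma(t')-\gamma(t))\ge c'(t'-t)\qquad\text{for }t<t'\text{ in }J.$$

Thus $\gamma(J)$ is a Lipschitz graph over $\ell_i(\gamma(J))$, a set of positive measure. Interpolating $g$ affinely, and extending it by constants, gives a curve in some $\mathcal G_{i,m}$ that spends positive time in $K$. This is impossible. By symmetry, every $(\ell_i\circ\gamma)'$ vanishes almost everywhere on $\gamma^{-1}(K)$, and (5.2) follows.

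*Step 2: flat bumps.* We use the path construction of [7, Section 3] and [1, Section 2]. Fix $z\in K$, $h>0$ and $\alpha\in(0,1)$, and put $\psi(x)=(h-\|x-z\|)_+$. Let $u_\rho$ equal $\alpha$ on $K_\rho=\{x:\operatorname{dist}(x,K)\le\rho\}$ and 1 elsewhere. Define

$$\psi_\rho(x)=\inf\Big\{\psi(\gamma(0))+\int_0^au_\rho(\gamma(t))\,dt\Big\},$$

over all $a\ge0$ and 1-Lipschitz paths with $\gamma(a)=x$. Then $0\le\psi_\rho\le\psi$. The function $\psi_\rho$ is 1-Lipschitz, and it is locally $\alpha$-Lipschitz where $\operatorname{dist}(\cdot,K)<\rho$.

We claim that $\psi_\rho(z)\ge h/2$ for small $\rho$. Otherwise there are paths ending at $z$ with cost below $h/2$, along a sequence $\rho\to0$. Their durations are at most $h/\alpha$. Delete the part before the first visit to $K_\rho$, and replace each excursion outside $K_\rho$ by its chord, run in the same time. Neither operation increases the cost.

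The paths now lie within $\rho$ of the compact set $\overline{\operatorname{conv}}\,K$, so a subsequence converges uniformly. By Fatou's lemma, the limit satisfies

$$\psi(\gamma(0))+\operatorname{Leb}\{t:\gamma(t)\notin K\}\le h/2.$$

By (5.2), the left side is at least $\psi(z)=h$. This proves the claim.

*Step 3: a random operator.* We choose integers $n_k$ inductively, with $h_{n_1}\le1/16$. For $h=h_{n_k}$, take a maximal set of points $z_{k,j}\in K$ with mutual distances greater than $3h$. Let $\psi_{k,j}$ be their bumps from Step 2, with $\alpha=2^{-k}$ and a common $\rho_k\le h/2$. Then choose $n_{k+1}$ with $h_{n_{k+1}}<\rho_k$. With independent fair bits $\omega_{k,j}$, put

$$f=\sum_{k,j}\omega_{k,j}\psi_{k,j}.$$

The bumps of level $k$ have disjoint supports. Their sum has slope at most 1, and at most $2^{-k}$ outside the shell $\{\rho_k\le\operatorname{dist}(\cdot,K)\le h_{n_k}\}$. The shells are disjoint. So $f$ is 2-Lipschitz, $0\le f\le1/8$, and $P_f\in\mathcal P(\mu)$.

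The balls $B(z_{k,j},h/4)$ have total mass at least $D^{-4}\mu(K)$. On such a ball, flipping $\omega_{k,j}$ changes $R$ by at least $h/4$. The Kullback divergence between the two laws of the sample is at most $Cn_kh^2\phi(h)\le C$. By (L2) and (L3), for any estimator, each $n_k$ is $\varepsilon$-hard with probability at least $\varepsilon$, where $\varepsilon>0$ does not depend on $k$. With positive probability, infinitely many $n_k$ are $\varepsilon$-hard. Hence $\mu$ is not improvable. □

*Proof.* (Lemma 3.3)

Let $\theta\in(0,1/2)$, to be fixed in terms of $\varepsilon$ and $D$, and put $\eta=\theta^{s+2}$. Let $r$ be the power of two in $(\theta h_n/2,\theta h_n]$. Choose a power of two $L\ge4$ so large that $M=\lceil2D'L\rceil$ satisfies

$$\frac{\eta L}{4D'^2}\ge\sqrt M,\qquad\frac{\log M}{\sqrt M}\le\eta.\tag{5.3}$$

Below, "with high probability" means with probability tending to 1, uniformly for given $\theta,D,D'$. We take $n$ large in the same uniform sense.

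By (3.1), some curve spends time at least $1/(2D')$ in $S$. It spends at most $4D'h$ in a ball of radius $2h$. So $S$ contains at least $1/(8D'^2h)$ points with mutual distances greater than $2h$, and $\phi(h)\le8D'^2h$. Therefore $h_n\ge(8D'^2n)^{-1/3}$, and $r\ge n^{-2/5}$ for large $n$. By (5.1), $n\phi(r)$ grows at least like a power of $n$.

*Step 1: the weights and the cells.* Let $G^*$ be the distribution function of the observed $T$. Put $Q(t)=P^*(T\le t\le Y)$, and let $G_n^*,Q_n$ be the empirical versions on $I_0$. On $[y_0,y_1]$ we have $Q\ge D^{-2}$, and

$$-\log G(y)=\int_{(y,y_1]}\frac{dG^*}{Q},\qquad-\log G_n(y)=\int_{(y,y_1]}\frac{dG_n^*}{Q_n}+O(1/n),$$

the latter whenever $Q_n\ge D^{-2}/2$ there. The variation of $1/Q$ on this interval is at most $2D^4$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give $\sup_{y\ge y_0}|G_n-G|\le n^{-2/5}$ with high probability.

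The observed design has a density in $[1/D,D]$ with respect to $\mu$. The set $S$ is covered by at most $C/\phi(r)$ balls of radius $r/2$ centred in $S$. With high probability, each contains a covariate of $I_0$. Then

$$B(z,r/2)\subset V_z,\qquad V_z\cap S\subset B(z,2r),\qquad c\,\phi(r)\le\mu(V_z)\le C\phi(r).$$

We condition on a block $I_0$ with these properties. Put

$$R^w(x)=\frac{\mathbb E^*[w(Y)Y\mid X=x]}{\mathbb E^*[w(Y)\mid X=x]}=\frac{\mathbb E[Y^{-1}G(Y)/G_n(Y)\mid X=x]}{\mathbb E[Y^{-2}G(Y)/G_n(Y)\mid X=x]}.$$

Since $R\le g_2^{-1/2}\le\sqrt D$, we have $|R^w-R|\le Cr$. Also $w(Y)\le C$ and $\mathbb E^*[w(Y)\mid X]\ge c$. The residual $\xi=w(Y)(Y-R^w(X))$ is bounded by $C$ and centred given $X$.

*Step 2: a small model approximates $R$.* Define $j$ by $2^{-j}=Lr$. For a dyadic interval $I$ of this length, call $(\gamma,I)$ *straight* if $\Psi$ stays within $r$ of its affine interpolation on $I$.

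Choose an integer $p_0$ with $2^{p_0}\ge4DD'L$. The piecewise affine interpolation of $\Psi$ at generation $j+p_0$ is within $r/2$ of $\Psi$. On $I$, it is within $\int_I\|\Psi_{j+p_0}-\Psi_j\|$ of the interpolation at generation $j$. For a uniformly chosen $I$, Markov's inequality gives

$$\mathbb P\big((\gamma,I)\text{ is not straight}\big)\le2L(\Delta_j+\dots+\Delta_{j+p_0-1}).$$

Put $\kappa=\eta/(2Lp_0D')$ and $p=p_0+\log_2(2L/\theta)$. Assume that $\Delta_i\le\kappa$ whenever $|i-\log_2(1/h_n)|\le p$. The last probability is then at most $\eta/D'$. We must show that $n$ is not $\varepsilon$-hard.

We choose tubes greedily. Let $U$ be the part of $S$ not yet covered, and suppose that $\mu(U)>3\eta$. By (3.1), some straight pair satisfies

$$\operatorname{Leb}\{t\in I:\gamma(t)\in U\}\ge\eta Lr/D'.$$

Each set $V_z\cap S$ accounts for time at most $4D'r$. By (5.3), $\gamma(I)\cap U$ meets at least $\sqrt M$ cells. Pick one visiting time $t_z$ for each. Let $t_-,t_+$ be the extreme times, and $z_-,z_+$ the corresponding centres.

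Let $\bar\gamma$ be the affine interpolation of $\gamma$ on $I$. Then $\|z-\bar\gamma(t_z)\|\le3r$ for each of these cells, and $\|z_--z_+\|\le D'Lr+4r\le Mr$. So all these cells belong to the tube defined by $z_-,z_+$.

If $x\in S$ is any point of this tube and $t=t_-+\beta(x)(t_+-t_-)$, then

$$\|x-\gamma(t)\|\le2r+6r+3r+r=12r.$$

By straightness, $R$ is within $(12D+1)r$ of an affine function of $\beta$ on the part of $S$ in the tube.

The procedure stops after at most $|Z|/\sqrt M$ tubes, and leaves at most $C\eta/\phi(r)$ cells uncovered. The resulting model has $d\le C\eta/\phi(r)$ parameters and contains a function $f$ with $\sup_S|f-R|\le Cr$. These constants do not depend on $D'$ or $L$.

*Step 3: least squares.* By (H1), there are at most $C|Z|M^s$ tubes. So the logarithm of the number of models is at most

$$C|Z|M^{-1/2}\log M\le C\eta/\phi(r).$$

Put $u=\hat f_{r,M,d}-f$, which is constant on cells. With sums over $I_1$, (2.1) gives

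$$\sum w(Y_i)u(X_i)^2\le2\sum\xi_iu(X_i)+Cr\sum|u(X_i)|.$$

By Bernstein's inequality, with high probability every cell $V$ contains at most $Cn\mu(V)$ observations of $I_1$, with total weight at least $cn\mu(V)$. On this event, the Cauchy–Schwarz inequality yields

$$\|u\|_\mu^2\le C\Big(r^2+n^{-1}\max_\Pi|\Pi\xi|^2\Big).$$

Here $\xi=(\xi_i)_{i\in I_1}$, and $\Pi$ runs over the orthogonal projections of $\mathbb R^{I_1}$ onto the spans of $f$ and one model with at most $d$ parameters.

The unit sphere of each span has a $1/2$-net with at most $5^{d+1}$ points. Hoeffding's inequality and a union bound, given the covariates, show that

$$\mathbb E\max_\Pi|\Pi\xi|^2\le C(1+\eta/\phi(r)).$$

Moreover $\eta/(n\phi(r))\le C\eta\theta^{-s}h_n^2=C\theta^2h_n^2$. By Markov's inequality,

$$\|\hat f_{r,M,d}-R\|_\mu^2\le C\varepsilon^{-1}\theta^2h_n^2\tag{5.4}$$

with probability at least $1-\varepsilon/2-o(1)$. Clipping does not increase this error.

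*Step 4: selection.* There are at most $n^3$ clipped fits $g$. For each, the excess loss is

$$w(Y)(g-R^w)^2(X)-2\xi\,(g-R^w)(X).$$

It is bounded by $C\log^2n$. Its mean is comparable to $\|g-R^w\|_\mu^2$, and its variance is at most $C\log^2n$ times its mean. Bernstein's inequality on $I_2$ gives, with high probability,

$$\|\hat R_n-R^w\|_\mu^2\le C\min_g\|g-R^w\|_\mu^2+Cn^{-1}\log^3n.$$

So (5.4) also holds for $\hat R_n$, with a larger $C$. Fix $\theta$ so that $C\theta^2\le\varepsilon^2$. Then $n$ is not $\varepsilon$-hard once $n\ge n_0$. □

*Proof.* (Corollary 3.4)

Fix $P$ and $\varepsilon$, and take the $\eta$ of Lemma 3.3. By the RNP, every path $\Psi$ is differentiable almost everywhere, so $\Psi_i(t)$ converges for almost every $t$. Bounded convergence gives $\Delta_i\to0$. Since $h_n\to0$, only finitely many $n$ are $\varepsilon$-hard. □

*Proof.* (Lemma 3.5)

A space without the RNP contains a nonempty closed bounded convex set $C_0$ whose slices

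$$\Sigma=\{x\in C_0:\ell(x)>\textstyle\sup_{C_0}\ell-\alpha\},\qquad\alpha>0,$$

all have diameter greater than some $\delta_0>0$ [10, Chapter 5]. We may assume that $0\in C_0\subset B(0,1/2)$.

Fix a slice $\Sigma$. Choose $x,y\in\Sigma$ such that $e=x-y$ has norm greater than $\delta_0$. Choose a functional $e^*$ of norm 1 with $e^*(e)=\|e\|$.

The closure of $(\ell,e^*)(C_0)$ is a compact convex subset of the plane. It has an extreme point at which the first coordinate is maximal. Open half-planes cut arbitrarily small neighbourhoods of an extreme point out of such a set. Hence $\Sigma$ contains a slice on which $e^*$ oscillates by at most $\delta_0^2/4$. In this smaller slice, choose $x',y'$ such that $e'=x'-y'$ has norm greater than $\delta_0$.

For real $u,u'$, put $N=\|ue+u'e'\|$. Then

$$|u|\delta_0\le N+|u'|\delta_0^2/4,\qquad|u'|\delta_0\le N+|u|,$$

so $|u|+|u'|\le5N/\delta_0^2$. Thus $A(u+iu')=(ue+u'e')/4$ is a $\delta$-frame with $\delta=\delta_0^2/20$. The point $v=(x+y+x'+y')/4$ satisfies $v+Az\in\Sigma$ for $|z|\le1$.

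Every slice therefore contains a $\delta$-centre of $C_0$. By the Hahn–Banach theorem, the convex hull of these centres is dense in $C_0$. Let $B^\circ$ be the open ball of radius $1/2$, and put $\Omega=C_0+B^\circ$. The translates of the centres by points of $B^\circ$ are $\delta$-centres of $\Omega$, and their convex hull is $\Omega$. □

*Proof.* (Lemma 3.6)

Here constants depend only on $\mathcal F$. Choose $e_0$ and a functional $\ell$, both of norm 1, with $\ell(e_0)=1$. The space $\mathcal F_0=\ker\ell$ fails the RNP. Take $\Omega\subset\mathcal F_0$ and $\delta$ from Lemma 3.5.

At each stage we replace every curve by many curves lying on a thin cylinder, and twist them around it at random. The twist barely changes the law of the covariates, but it moves the level sets of $R$. Lemma 3.5 allows this to be repeated indefinitely with bounded velocities.

*Step 1: the construction.* After stage $k$ we have deterministic objects: a finite-dimensional space $E_k\subset\mathcal F_0$ and a compact convex set $\Omega_k\subset\Omega\cap E_k$. For each word $\mathbf j\in\prod_{i\le k}\{0,\dots,N_i-1\}$, we also have a random Lipschitz curve $g_{\mathbf j}:[0,1]\to E_k$ whose derivative lies in $\Omega_k$ almost everywhere. Start with $E_0=\Omega_0=\{0\}$, $g_\emptyset=0$, $N_0=1$ and $\rho_1=1/8$. Stage $k$ has four parts.

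*Directions.* The set $\Omega_{k-1}$ lies in a polytope with vertices in $\Omega$. Hence it lies in the convex hull of finitely many $\delta$-centres $v_1,\dots,v_p$, with frames $A_1,\dots,A_p$. Choose finitely many functionals of norm 1 that norm the span of the ranges of these frames within a factor 2. Choose a $1/2$-frame $A_0$ with range in their common kernel in $\mathcal F_0$.

For $x$ in that span and $y$ in that kernel, $\|x+y\|\ge\max(\|x\|/2,\|y\|/3)$. So each $(1-\chi)A_0+\chi A_\alpha$, with $\chi\in[0,1]$, is a $\delta/6$-frame. Let $E_k$ be spanned by $E_{k-1}$, the $v_\alpha$ and the ranges of $A_0,\dots,A_p$.

*Scales.* Put

$$b_k=\frac{\rho_k}{2N_{k-1}\dim E_k},\qquad L=\lceil2/b_k\rceil,\qquad\sigma=\frac1{8Lp}.$$

Choose $a_k\le\min(b_k,\sigma)$, the reciprocal of an integer, so that the closed balls of radius $2a_k/\sigma$ in $\mathcal F_0$ about the $v_\alpha$ lie in $\Omega$. With $\Pi_{k-1}=N_1\cdots N_{k-1}$, set

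$$n_k=\frac{\Pi_{k-1}}{a_k^3},\qquad n_k'=n_k+m_{n_k}+1,\qquad N_k=(n_k')^3,\qquad\rho_{k+1}=\frac{\delta a_k}{24N_k^2}.$$

*Polygons and frames.* Let $\mathbf j$ have length $k-1$. On each of the $L$ equal subintervals of $[0,1]$, write the mean derivative of $g_{\mathbf j}$ as $\sum\lambda_\alpha v_\alpha$, with convex coefficients chosen by a fixed Borel rule. Let $\pi_{\mathbf j}$ start at $g_{\mathbf j}(0)$ and, on that subinterval, use the velocity $v_\alpha$ for time $\lambda_\alpha/L$, for $\alpha=1,\dots,p$ in turn. This polygon has at most $Lp$ pieces. The difference $\pi_{\mathbf j}-g_{\mathbf j}$ takes values in $E_k$ and has norm at most $b_k$.

On a piece with velocity $v_\alpha$, put

$$A_{\mathbf j}(t)=(1-\chi(t))A_0+\chi(t)A_\alpha,\qquad\chi(t)=\min\{1,\operatorname{dist}(t,\text{ends of the piece})/\sigma\}.$$

This path of frames is $(2/\sigma)$-Lipschitz. Call an interval $[(l-1)a_k,la_k]$ *active* if $\chi=1$ on it. The active intervals have total length at least $1-4\sigma Lp=1/2$.

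*Random choices.* Independently of each other and of all other choices, draw:

- a shift $\zeta_{\mathbf j}$, uniform on the ball of radius $\rho_k$ in $E_k$;
- fair bits $\omega_{\mathbf j,l}$, for $1\le l\le1/a_k$;
- angles $U_{\mathbf jj}$, uniform on $\frac{2\pi}{N_k}[j,\,j+1-N_k^{-1}]$, for $0\le j<N_k$.

Let $\vartheta_{\mathbf j}(t)=\omega_{\mathbf j,l}\operatorname{dist}(t/a_k,\mathbb Z)$ on the $l$-th interval if it is active, and $\vartheta_{\mathbf j}=0$ otherwise. Define

$$g_{\mathbf jj}(t)=\pi_{\mathbf j}(t)+\zeta_{\mathbf j}+a_kA_{\mathbf j}(t)\,e^{i(U_{\mathbf jj}+\vartheta_{\mathbf j}(t))}.\tag{5.5}$$

On an active interval, the derivative has the form $v_\alpha+A_\alpha z$ with $|z|\le1$. Elsewhere it lies in $E_k$, within $2a_k/\sigma$ of some $v_\alpha$. Let $\Omega_k$ be the convex hull of all such vectors. It is a compact subset of $\Omega\cap E_k$, which completes the stage.

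*Step 2: proof of (a) and (b).* Stage $k$ moves a curve by at most $2\rho_k$. So every infinite word $J$, with prefixes $J|k$, defines a 1-Lipschitz limit $g_J$. Let $t$ be uniform on $[0,1]$, and let the letters of $J$ be uniform, all independent. Put

$$X=te_0+g_J(t),\qquad f(X)=\sum_ka_k\cos U_{J|k}.$$

Suppose that $J$ and $J'$ first differ at position $k$, and put

$$\lambda(J,J')=a_k\big|e^{iU_{J|k}}-e^{iU_{J'|k}}\big|\ge4a_k/N_k^2.$$

Later stages change the difference of the two curves by at most $8\rho_{k+1}\le\delta\lambda/12$. By (5.5),

$$\delta\lambda/12\le\|g_J(t)-g_{J'}(t)\|\le2\lambda.$$

Since $\ell(X)=t$, it follows that

$$\|X-X'\|\asymp|t-t'|+\lambda(J,J'),\qquad|f(X)-f(X')|\le2\lambda(J,J').\tag{5.6}$$

In particular, $f$ is well defined and Lipschitz, and $|f|\le1/8$. Let $\mu$ be the law of $X$ given the random choices, and let $P=P_f$.

Define $V(r)=1$ for $r\ge2a_1$, and

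$$V(r)=\Pi_k^{-1}\max\{1,N_kr/(2a_k)\}\qquad\text{for }2a_{k+1}\le r<2a_k.$$

For $r$ in this range, a word that first differs from $J$ before position $k$ has $\lambda>r$. A word that first differs after position $k$ has $\lambda\le r$. Counting the angles at position $k$ shows that $\{J':\lambda(J,J')\le r\}$ has probability comparable to $V(r)$.

The function $V$ is nondecreasing and $V(2r)\le2V(r)$. By (5.6), uniformly on $S$,

$$\mu(B(x,r))\asymp\min(r,1)\,V(r).$$

This proves (H1) and gives $h_{n_k}\le Ca_k$. The curves $t\mapsto te_0+g_J(t)$ give $(0,2)$-domination, so (a) holds.

By (5.6), the map

$$X\longmapsto\big(t,(a_ke^{iU_{J|k}})_{k\ge1}\big)\in\ell^2$$

is bi-Lipschitz with fixed constants. It sends the curves to parallel unit segments, which proves (b).

*Step 3: the covariates do not reveal the twist.* Fix $k$. Condition on the choices of the earlier stages, and on the shifts and bits of stage $k$. Consider $n_k$ labelled points, $m_{n_k}$ unlabelled points and one new point.

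Except with probability at most $(n_k')^2/N_k$, their $k$-th letters are distinct. On this event they use disjoint sets of the remaining random choices. So, at this cost in total variation, we may let each point draw its own copy of those choices. The points are then independent.

For one point, put $\mathbf j=J|(k-1)$. We make three replacements.

1. Replace $f(X)$ by $f^\circ=\sum_{i\le k}a_i\cos U_{J|i}$. This changes the target by at most $a_k/N_k^2$, and the law of $Y$ by at most $C/N_k$.

2. At a stage $i>k$, the point moves by the shift plus a vector of $E_i$ of norm at most $2b_i$. This vector depends on no shift, because the construction uses only the derivatives of the parent curves. Translating the uniform law on a ball of radius $\rho$ in dimension $m$ by a vector $y$ changes it by at most $m\|y\|/\rho$ in total variation. We may therefore delete all these vectors, at a total cost of at most $\sum_{i>k}1/N_{i-1}\le2/N_k$.

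3. Replace $U_{J|k}$ by a uniform angle, at a cost of at most $1/N_k$.

For all the points together, the cost is at most $C/n_k$. In the resulting experiment, $\Theta=U_{J|k}+\vartheta_{\mathbf j}(t)$ is uniform modulo $2\pi$ and independent of $(t,\mathbf j)$, and

$$X=te_0+\pi_{\mathbf j}(t)+\zeta_{\mathbf j}+a_kA_{\mathbf j}(t)e^{i\Theta}+\zeta,$$

$$f^\circ=\sum_{i<k}a_i\cos U_{\mathbf j|i}+a_k\cos(\Theta-\vartheta_{\mathbf j}(t)).$$

Here $\zeta$ is the sum of the later shifts. It has a fixed law and is independent of the other variables. So the law of $(t,\mathbf j,\Theta,X)$ does not depend on the bits of stage $k$. These bits affect only the responses.

*Step 4: proof of (c).* With probability at least $1/32$, the new point has $t$ in an active interval, $\operatorname{dist}(t/a_k,\mathbb Z)\ge1/4$ and $\Theta\in[\pi/2,3\pi/4]$. On this event, flipping the bit of its word and interval changes its target by at least $a_k/6$.

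Condition on the new point and on all the other bits. A labelled point has the same word and interval with probability $a_k/\Pi_{k-1}$. In that case the flip changes its $f^\circ$ by at most $a_k$, and otherwise not at all. By (L1), the Kullback divergence between the two laws of all the data is at most

$$Cn_ka_k^3/\Pi_{k-1}=C.$$

By (L2), the error at the new point is at least $a_k/12$ with probability at least $c$.

Return to the original experiment. Since $n_k\ge2^k$, for $k\ge k_0$ the error is at least $a_k/13\ge c'h_{n_k}$ with probability at least $c/2$. Now (L3) gives (c). □

*Proof.* (Theorem 3.1)

Lemma 3.2 and Corollary 3.4 show that (1) implies (2). Taking $m_n=0$ shows that (2) implies (3).

Suppose that $\mathcal F$ fails the RNP, and fix an $(m_n)$-estimator. By Lemma 3.6(c), some realization $P$ makes infinitely many $n_k$ $\varepsilon$-hard. So this estimator does not improve at the design $\mu$ of $P$.

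Nevertheless $\mu$ is improvable. Apply the map of Lemma 3.6(b) to the covariates. This preserves (H1)–(H3) up to constants, for every law in $\mathcal P(\mu)$, and changes $h_n$ by a bounded factor. By Corollary 3.4, the estimator $\hat R$ of the space $\ell^2$, composed with this map, improves at $\mu$. Hence (3) fails. □

*Proof.* (Lemma 4.2)

Stop the construction after stage $K$. All the designs lie in $\mathbb Re_0\oplus E_K$. Step 2 applies with $a_{K+1}=0$. Steps 3 and 4 apply for $k\le K$, with finite sums over the later stages. No constant changes. □

*Proof.* (Theorem 4.1)

Let $\mathcal F$ be super-reflexive. Then so is $\mathcal F\times\mathbb R$. By (4.1) and Jensen's inequality, $\sum_i\Delta_i^q\le CD^{2q}$ for every $P\in\mathcal U_D$, with $C$ depending only on $\mathcal F$.

Apply Lemma 3.3 with $D'=D$. At most $CD^{2q}\kappa^{-q}$ indices satisfy $\Delta_i>\kappa$. By the last inequality in (5.1), for each such $i$, the integers $n$ with $|i-\log_2(1/h_n)|\le p$ meet a bounded number of dyadic ranges. The integers $n<n_0$ meet a bounded number as well. This proves (2), and (2) implies (3).

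Suppose that $\mathcal F$ is not super-reflexive. Take a space without the RNP as in Section 4.1, and apply Lemma 4.2 in it. Embed the finite-dimensional subspace in $\mathcal F$ with distortion at most 2. We obtain $D$, $\varepsilon$ and $k_0$, independent of $K$ and $(m_n)$, and a random $P\in\mathcal U_D$ such that every $(m_n)$-estimator satisfies

$$\mathbb E\,H_\varepsilon(\tilde R,P)\ge\varepsilon(K-k_0).$$

Here we use that the $n_k$ lie in distinct dyadic ranges. Since $K$ is arbitrary, (3) fails. □
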